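# The Latency of Joint Cooperative and Non-Cooperative Localization in WSNs: Nearly Tight Worst-Case Round Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of sensors and passive targets has been proposed as a way to avoid the delay of locating the sensors first. Its distributed solver, SP-ADMM-JCNL, comes with an $O(1/T)$ rate. We determine how far this rate can be improved in the worst case over networks in the plane with arbitrary graphs and range data. Let $D$ bound the network diameter, $\Delta$ the initial optimality gap, and $\epsilon$ the required squared subgradient norm of the original least-squares cost. Every algorithm with $B$-bit messages needs $D\Delta/\epsilon$ rounds, up to a factor polylogarithmic in $DB\Delta/\epsilon$, provided that $D$ and $\Delta/\epsilon$ exceed such a factor. The bound allows randomization and unlimited local computation, and it holds even if the sensors start from an exact solution of the cooperative problem. The hard networks have polylogarithmic degree and size polynomial in $DB\Delta/\epsilon$. When a message can carry a constant number of words per target, a subgradient method matches the bound, whereas the two-stage approach finishes in $D+\Delta/\epsilon$ rounds, both up to a factor of the order of the degree. In the worst case, joint localization therefore multiplies two delays that sequential localization only adds.

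## 1 Introduction

A wireless sensor network (WSN) often has to locate both its own sensors and a set of passive targets. The first task is called cooperative localization and the second non-cooperative localization. In the first, every range is measured along a communication link. In the second, the target cannot relay messages, so two sensors that observe it are coupled even when they are many hops apart.

Zhu, Shen, Liu and Varshney [1] contrast the separate treatment of these tasks (SCNL) with a joint least-squares formulation (JCNL). They extend the scaled proximal ADMM of [2] to JCNL and state an $O(1/T)$ bound on a squared stationarity residual, with a constant that depends on the instance. Their main motivation is latency: under SCNL, the targets must wait for the sensors. This raises two questions. Can some other distributed algorithm achieve a better rate? Can a joint method always finish about as early as the sequential one?

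Existing lower bounds do not answer these questions. The NP-hardness of localization [3] concerns global solutions. For stationary points, Carmon et al. [4] showed that gradient descent is optimal on general smooth functions. Lu and De Sa [5], in the result closest to ours, obtained an extra factor $D$ for decentralized methods that access their costs through gradient oracles. Later work treats general gossip matrices [6] and bandwidth constraints [7], again in oracle models. These constructions choose their high-dimensional costs freely. In localization, the form of the cost is fixed, and each sensor knows its own few terms explicitly. It may forward raw measurements or solve subproblems exactly. Indeed, we show that the product bound is false for each of the two stages of SCNL.

In this paper we prove that the product bound does hold for JCNL. Table 1 summarizes the comparison.

**Table 1.** Worst-case rounds. Here $Q=\Delta/\epsilon$, $\kappa$ is the degree, and $h\le D$ is the largest hop distance between two observers of one target. The upper bounds use $O(M+1)$ words per message for $M$ targets.

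| Task | Rounds | Result |
|---|---|---|
| SCNL, both stages | $O(D+\kappa Q)$ | Theorem 2 |
| JCNL, upper bound | $O(D+\kappa(h+1)Q)$ | Theorem 2 |
| JCNL, any algorithm, $\kappa$ polylogarithmic | at least $DQ/\operatorname{polylog}(DBQ)$ | Theorem 1 |

The main contributions are as follows.

- We prove a lower bound for all algorithms with bounded messages, on adversarial networks whose size grows with $Q$. It shows that the exponent in $O(1/T)$ cannot be improved if the constant is to depend only polylogarithmically on the number of sensors.
- We give a nearly matching upper bound and a worst-case separation of JCNL from SCNL. For $D=Q$, the separation is quadratic up to logarithmic factors.
- We realize a table lookup by planar range measurements so that *every* approximate critical point computes it correctly. The loss is only polylogarithmic in the table size.

Several ideas come from earlier work. Our two-party problem is a variant of pointer chasing [8, 9], and its transfer to a network follows [10]. Hiding a path between two players in order to make local search hard appears in [11]. Penalized gates whose optimality conditions perform backpropagation appear in [12], and the sign argument along our chain is modeled on [4]. Computing with distance constraints goes back to the universality of linkages [13], which concerns exact realizations rather than all critical points. The upper bounds use the classical majorization of [14].

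### Synopsis

Section 2 defines the model and a two-party problem. Section 3 constructs the hard networks, Section 4 gives the round bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. Constants in $O(\cdot)$ are absolute. For $k\ge20$, $\operatorname{poly}(k)$ denotes a quantity bounded by a fixed power of $k$.

A point $\mathbf z\in[-1,1]^n$ is an *$\eta$-KKT point* of a smooth function $\Phi$ if $\|\nabla\Phi(\mathbf z)+\boldsymbol\nu\|_\infty\le\eta$ for some $\boldsymbol\nu$ in the normal cone of the box at $\mathbf z$. Thus $\nu_i>0$ only if $z_i=1$, and $\nu_i<0$ only if $z_i=-1$.

### 2.2 Problem Statement

As in [1], $N$ sensors form a connected graph $(\mathcal N,\mathcal E)$, and at least one of them is an anchor with known position. Sensor $i$ observes a subset $\mathcal M_i$ of the $M$ targets, and every target is observed. Positions lie in $\mathbb R^2$ and ranges are nonnegative. The cost of [1] is $F=F_c+F_t$, where

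$$
F_c(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}(\|\mathbf x_i-\mathbf x_j\|-d_{i,j})^2,\qquad
F_t(\mathbf x,\mathbf y)=\frac12\sum_{i\in\mathcal N}\sum_{l\in\mathcal M_i}(\|\mathbf x_i-\mathbf y_l\|-r_{i,l})^2 .
$$

Let $\boldsymbol\theta$ collect the unknown positions. Each term has the form $\frac\omega2(\|\mathbf p\|-d)^2$, with weight $\omega=2$ in $F_c$ and $\omega=1$ in $F_t$. Its subgradients in $\mathbf p$, which we call *forces*, are $\omega(\mathbf p-d\mathbf w)$ with $\mathbf w\in\partial\|\cdot\|(\mathbf p)$. Since $F$ is a quadratic minus a convex function, summing the forces at each node gives its Clarke subdifferential $\partial F$. A point is *$\epsilon$-critical* if some subgradient $\mathbf g$ satisfies $\|\mathbf g\|^2\le\epsilon$.

The *degree* $\kappa$ is the largest number of measurements involving one sensor or target. The *span* $h$ is the largest hop distance between two observers of one target.

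An instance includes an initial guess $\boldsymbol\theta^0=(\mathbf x^0,\mathbf y^0)$. It has *gap* $\Delta$ if

$$F(\boldsymbol\theta^0)-\min F\le\Delta\quad\text{and}\quad F_c(\mathbf x^0)-\min F_c\le\Delta .$$

We put $Q=\Delta/\epsilon\ge1$. Let $\Gamma\ge1$ be such that all ranges, anchor positions and initial positions have size at most $\Gamma\sqrt\epsilon$. A *word* has $b=\lceil\log_2(2N(M+1)\Gamma Q)\rceil$ bits.

**Definition 1 (Distributed algorithm).** All sensors know the topology (graph, anchor set and observation sets) and the parameters $\Delta,\epsilon,\Gamma$. The *input* of a sensor consists of its ranges and the initial positions of itself, its neighbors and its observed targets. For an anchor, the initial position is the true one. In each round, each sensor sends $B$ bits to each neighbor. Local computation is unrestricted, and shared randomness is allowed. Each position estimate is output by a sensor chosen in advance.

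**Definition 2 (The two tasks).** JCNL asks for an $\epsilon$-critical point of $F$. SCNL asks for an $\epsilon$-critical point $\mathbf x$ of $F_c$ and an $\epsilon$-critical point $\mathbf y$ of $F(\mathbf x,\cdot)$.

**Remark 1.** SP-ADMM-JCNL sends $O(M+1)$ numbers per link and round, so its finite-precision implementations are covered by Definition 1. The two tasks produce different estimates. We compare their completion times, not their accuracy.

### 2.3 A Two-Party Problem

Fix $k\ge20$ and $L\ge2$. Let $V=\{\pm1\}^k$, $m=2^k$ and $\Sigma=\{\pm1\}^{2k}\times V$. Alice holds a table $X$ and Bob a table $Y$. Each table has one entry in $\Sigma$ for every $(j,\mathbf v)\in\{1,\dots,L\}\times V$.

The pair $(j,\mathbf v)$ is *valid* if the first $2k$ signs of the componentwise product $X_{j,\mathbf v}Y_{j,\mathbf v}$ equal $+1$. The last $k$ signs of this product form its *pointer*. Put $\mathbf v_1=\mathbf 1$, and let $\mathbf v_{j+1}$ be the pointer of $(j,\mathbf v_j)$.

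Let $\mu$ be the uniform law of $(X,Y)$ conditioned on all $(j,\mathbf v_j)$, $j\le L$, being valid. This event has probability $m^{-2L}$. Call $(X,Y)$ *clean* if these are exactly the valid pairs. The entries off the path remain uniform under $\mu$, so

$$\mu(\text{clean})\ge1-L/m.\tag{1}$$

In an *exchange*, the players simultaneously send each other $S$ bits.

**Lemma 1.** Let $S\ge k$ and $m\ge10^6L^4S$. If Alice guesses $\mathbf v_{L+1}$ after $L-1$ exchanges of a deterministic protocol, she is correct with $\mu$-probability at most $0.15$.

*Proof.* See Appendix A.1.

## 3 The Proposed Hard Networks

We first build a sparse function on a box whose approximate KKT points reveal $\mathbf v_{L+1}$. We then reduce it to pairwise interactions and realize these by ranges.

### 3.1 Gates and Links

Put $\tau=1/(100k)$. Let $\operatorname{sn}$ be the continuous odd function that equals $0$ on $[0,2\tau]$, equals $1$ on $[1-2\tau,\infty)$, and is affine in between.

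A *rule* is a map $g^0:[-1,1]^2\to[-1,1]$ with a Lipschitz constant $\mathrm{Lip}$ for the maximum norm. It may ignore an argument. Its *gate* $g$ is the convolution of $g^0(\operatorname{sn}(\cdot),\operatorname{sn}(\cdot))$ with a fixed smooth probability density, rescaled to have support in $[-\tau,\tau]^2$. The definition gives three properties.

- **(G1)** $|g|\le1$ and $\|\nabla g\|_1\le\mathrm{Lip}/(1-4\tau)$. The derivatives of order at most five are $\operatorname{poly}(k)$.
- **(G2)** $|g-g^0|\le3\tau\,\mathrm{Lip}$ on $[-1,1]^2$.
- **(G3)** $g=g^0(\mathbf n)$ within maximum-norm distance $\tau$ of each $\mathbf n\in\{-1,0,1\}^2$.

A variable $z_i$ with a given rule contributes the penalty $\frac W2(z_i-g_i)^2$, where $g_i$ is the gate evaluated at the variables that the rule reads.

Variables lie on Alice's side or on Bob's side, with one exception. A *link* copies a variable $z$ to a new variable $z''$ on the other side through a *middle variable* $z'$. It contributes

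$$\tfrac{W'}2\left[(z'-z)^2+(z''-z')^2\right].$$

We regard $z'$ and $z''$ as having unsmoothed identity gates. The middle variables will become the targets.

### 3.2 The Potential Function

Each layer $j\le L$ has five parts.

**(a) Address.** Alice has $k$ variables $\mathbf u_j$ without gates. Her *root register* consists of $k$ variables with rules $\operatorname{clip}(10u_{j,i})$. Links copy it to Bob's root register.

**(b) Routing.** On each side, the root register sits at the root of a complete binary tree of depth $k$, with a register of $k$ variables at every vertex. If a vertex at depth $i-1$ has register $\mathbf a$, its child labeled $\pm$ has the rules

$$\operatorname{median}(-t,a_l,t),\qquad t=\max(\pm a_i,0),\qquad l=1,\dots,k .$$

The leaves are indexed by $V$.

**(c) Readout.** On each side, and for each $l\le3k$, the leaf $\mathbf v$ with register $\mathbf a$ feeds one variable. Its rule is $|a_1|$ if the $l$-th sign of that side's entry $(j,\mathbf v)$ is $-1$, and $0\cdot a_1$ otherwise. For each $l$, a complete binary tree with the rule $\max$ merges these $m$ variables into one result. Links copy Bob's $3k$ results to Alice.

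**(d) Comparison.** For $l\le3k$, Alice has a variable $c_{j,l}$ with rule $\operatorname{clip}(1-2|t-t'|)$. Here $t$ is her $l$-th result and $t'$ is her copy of Bob's.

**(e) Validation.** Alice has a chain $e_{j,1},\dots,e_{j,3k}$. The rule of $e_{j,1}$ is $c_{j,1}$. The rule of $e_{j,l}$ is $\min(e_{j,l-1},c_{j,l})$ for $2\le l\le2k$, and $\min(e_{j,l-1},|u_{j,l-2k}|)$ for $l>2k$. We write $e_j=e_{j,3k}$.

Layer $L+1$ consists of part (a) only. In total there are $O(Lkm)$ variables and $(4L+1)k$ links, and no two links share a variable.

If the rules are evaluated exactly with root register $\mathbf v\in V$, then leaf $\mathbf v$ holds $\mathbf v$, all other leaves hold $\mathbf 0$, and $\mathbf c_j=X_{j,\mathbf v}Y_{j,\mathbf v}$.

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,\frac12]$ and $\sigma=1$ on $[\frac34,\infty)$. Define

$$
\Phi=\frac12\sum_{j=1}^{L+1}\|\mathbf u_j\|^2-\langle\mathbf v_1,\mathbf u_1\rangle-\sum_{j=1}^L\sum_{i=1}^k\sigma(e_j)\,(1+c_{j,2k+i}u_{j+1,i})+\text{penalties}.\tag{2}
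$$

A valid address lowers $\Phi$ and pulls the next address toward its pointer. Moreover, at every point of the box, a register influences at most one of its two children. Forces are therefore not amplified by the size of the tree, and a polynomial weight $W$ suffices.

**Lemma 2.** There are $W$ and $\eta\le1$, with $W,1/\eta\le\operatorname{poly}(k)$, such that the following holds for every $W'\ge W$ and every clean $(X,Y)$. At each $\eta$-KKT point of $\Phi$, the $i$-th middle variable of layer $L+1$ is within $\tau$ of $v_{L+1,i}$, for $i=1,\dots,k$.

*Proof.* See Appendix A.2.

**Lemma 3.** One can choose $W'\ge W$ and add variables on the two sides to obtain a function

$$
\Psi(\mathbf z)=\sum_iU_i(z_i)+\sum_{\{i,i'\}\in E}J_{ii'}z_iz_{i'}+\frac12\sum_{\text{links}}\left[(z'-z)^2+(z''-z')^2\right]
$$

of at most $Lm\operatorname{poly}(k)$ variables, with the following properties. Here $1\le P,1/\eta_1\le\operatorname{poly}(k)$.

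1. $|U_i'|,|U_i''|\le1$ on $[-1,1]$, $|J_{ii'}|\le1$, and the graph $E$ has degree at most $P$.
2. The variables and $E$ do not depend on $(X,Y)$. Every edge of $E$ lies within one side, and the $U_i,J_{ii'}$ of a side depend only on its table. Middle variables have $U_i=0$.
3. Every $\eta_1$-KKT point of $\Psi$ restricts to an $\eta$-KKT point of $\Phi$.

*Proof.* See Appendix A.3.

### 3.3 Realization by Range Measurements

The next lemma produces a prescribed one-dimensional potential from anchors. Its first part holds on the whole plane, which will exclude distant critical points such as reflections.

**Lemma 4 (Anchor cluster).** Let $\omega\in\{1,2\}$ and $\Lambda\ge4$, let $K\ge\Lambda$ be an integer, and let $H\ge K^2$. Let $U\in C^2[-1,1]$ satisfy $|U'|,|U''|\le\Lambda/2$. There are $2K^2+K+1$ anchors $\mathbf a$ with $\|\mathbf a\|\le H$, and ranges $d_{\mathbf a}\in(0,2H]$, such that every subgradient $\mathbf g=(g_1,g_2)$ of $\frac\omega2\sum_{\mathbf a}(\|\boldsymbol\delta-\mathbf a\|-d_{\mathbf a})^2$ at $\boldsymbol\delta=(\xi,\zeta)$ satisfies the following.

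1. $\langle\mathbf g,\boldsymbol\delta\rangle\ge\Lambda\|\boldsymbol\delta\|^2-3\Lambda\|\boldsymbol\delta\|$.
2. If $\|\boldsymbol\delta\|\le7$, then $\|\mathbf g\|=O(K^2)$.
3. If $\|\boldsymbol\delta\|\le7$ and $|g_2|\le5\Lambda$, then, with $z=\operatorname{clip}\xi$,
$$g_1=U'(z)+\Lambda(\xi-z)+O(\Lambda^2/K+K^2/H).$$

*Proof.* See Appendix A.4.

Take $\Lambda=\lceil CP^2/\eta_1\rceil$ for a sufficiently large absolute constant $C\ge128$. Put $K=\Lambda^3$, $H=K^3$ and $\epsilon_0=\Lambda^{-2}$. Given an integer $D'\ge2$, we build the network in five steps.

1. **Nodes.** Give each variable of $\Psi$ its own row $n=1,2,\dots$, except that the three variables of a link share a row. Alice's variables become sensors with nominal positions $\mathbf o_i=(-H,nH)$, and Bob's become sensors with nominal positions $(H,nH)$. Middle variables become targets with nominal positions $(0,nH)$. The two sensors of a link observe its target with range $H$.

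2. **Couplings.** For $\{i,i'\}\in E$, join sensors $i$ and $i'$ with range $(1+J_{ii'}/2)\|\mathbf o_i-\mathbf o_{i'}\|$. With the same range, join $i$ to a new *mirror anchor* at $2\mathbf o_i-\mathbf o_{i'}$, and $i'$ to one at $2\mathbf o_{i'}-\mathbf o_i$.

3. **Clusters.** Give each node $i$ of step 1 the anchors of Lemma 4, translated by $\mathbf o_i$, for the function
$$\tilde U_i(z)=U_i(z)+z^2\sum_{i':\{i,i'\}\in E}J_{ii'} .$$
Use $\omega=2$ for a sensor and $\omega=1$ for a target. The anchors of a sensor belong to its side, and those of a target belong to Alice's side.

4. **Backbone.** On each side, connect all anchors by a balanced binary tree with a new root anchor. Join the two roots by a path of $D'$ edges whose inner vertices are new anchors. The new anchors of this step lie at the origin, and its edges have range $1$. This adds a constant to $F$.

5. **Initial guess.** Up to a constant, $F_c$ is a sum of two coercive functions, one for each side. Let $\mathbf x^0$ consist of their lexicographically first minimizers. Start the targets at their nominal positions.

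**Lemma 5.** There is an absolute constant $C_0\ge2$ such that, for $L\le m$, this network has the following properties.

1. Its topology does not depend on $(X,Y)$. The inputs on Alice's side depend only on $X$, those on Bob's side only on $Y$, and those of the inner path vertices are fixed.
2. $M=(4L+1)k$, $\kappa\le k^{C_0}$ and $N\le D'+Lmk^{C_0}$. The diameter is at most $D'+C_0k$. All ranges and given positions have size at most $Lmk^{C_0}\sqrt{\epsilon_0}$.
3. $F(\boldsymbol\theta^0)-\min F\le Lk^{C_0}\epsilon_0$.
4. If $(X,Y)$ is clean, then at every $\epsilon_0$-critical point of $F$, the first coordinate $\xi$ of the $i$-th target of layer $L+1$ satisfies $v_{L+1,i}\,\xi\ge0.99$.

*Proof.* See Appendix A.5.

## 4 Round Complexity Analysis

An algorithm that locates the targets of the last layer solves the two-party problem. Each exchange takes $D'$ rounds on the backbone, and each layer uses only $\operatorname{poly}(k)\,\epsilon$ of the gap. This yields the main result.

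**Theorem 1 (Lower bound).** There is an absolute constant $C_1$ with the following property. Let $D,B\ge2$ be integers, let $Q=\Delta/\epsilon\ge2$, and put $\lambda=\log_2(DBQ)$. Assume that $D\ge C_1\lambda$ and $Q\ge\lambda^{C_1}$. Then there is a family of instances in the plane, with a common topology, such that:

- the diameter is at most $D$, $\kappa\le\lambda^{C_1}$, $M\le Q$, and $N,\Gamma\le C_1DBQ^5$;
- every instance has gap $\Delta$, and its $\mathbf x^0$ is a global minimizer of $F_c$;
- every algorithm with $B$-bit messages that solves JCNL with probability at least $1/2$ on each instance uses at least
$$\frac{D\,\Delta}{\epsilon\,\lambda^{C_1}}$$
rounds.

The bound also holds if the algorithm only has to output target positions that are each within $\sqrt\epsilon$ of those of some $\epsilon$-critical point.

*Proof.* See Appendix A.6.

**Theorem 2 (Upper bounds).** There is an absolute constant $C_2$ such that the following holds for $B\ge C_2(M+1)b$. On all instances with gap $\Delta$ and diameter at most $D$, deterministic algorithms solve

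- JCNL in $O(D+\kappa(h+1)Q)$ rounds, and
- SCNL in $O(D+\kappa Q)$ rounds.

*Proof.* See Appendix A.7.

**Corollary 1.**

1. Let $D,B,Q$ be as in Theorem 1, with $B\ge C_3Q\lambda$ for a suitable absolute constant $C_3$. Consider all instances with gap $\Delta$ that obey the size bounds of that theorem. The optimal worst-case number of rounds for JCNL lies between $DQ\lambda^{-C_3}$ and $DQ\lambda^{C_3}$. For SCNL it is at most $(D+Q)\lambda^{C_3}$.
2. For no fixed $a,\gamma>0$ does an algorithm with messages of $(M+b)^a$ bits solve JCNL on all instances, with probability at least $1/2$, in $(D\kappa b)^aQ^{1-\gamma}$ rounds.

*Proof.* In part 1 we have $b=O(\lambda)$, $M\le Q$ and $h\le D$, so both theorems apply. For part 2, apply Theorem 1 with $D=\lceil(\log_2Q)^2\rceil$, $B=\lceil Q^{a+1}\rceil$ and $Q$ large. Then $D,\kappa,b,\lambda$ are polylogarithmic in $Q$, and $(M+b)^a\le B$. The algorithm would use $Q^{1-\gamma+o(1)}$ rounds, whereas $Q^{1-o(1)}$ are necessary. ∎

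**Remark 2.** Theorem 1 measures stationarity for the original cost $F$, whose critical points are the goal of [1]. It does not use the residual of the lifted ADMM problem. The network grows with $Q$, so the theorem does not exclude fast asymptotic convergence on a fixed network. As in the theory of [1], the graph and the ranges are unrestricted. Our graphs are not claimed to be disk graphs, some anchors coincide, and the ranges are not typical samples of a noise model.

## 5 Conclusion

With messages of the size used by SP-ADMM-JCNL, joint localization on networks of polylogarithmic degree takes $D\Delta/\epsilon$ rounds in the worst case, up to logarithmic factors. The $O(1/T)$ rate is optimal in this sense, and the joint task can take almost quadratically longer than the sequential one. The extra delay arises from targets whose observers are many hops apart: when the span is bounded, the two upper bounds of Theorem 2 agree. Whether a similar separation holds for disk graphs with random noise remains open.

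## A.1 Proof of Lemma 1

Put $\vartheta=1/(40L)$. Regard the guess as Alice's $L$-th message, and let Bob's $L$-th message be empty.

Call an entry *biased* for a set $R$ of tables if, for a uniform element of $R$, its law is more than $\vartheta$ from uniform in total variation. Suppose that $R$ has density at least $2^{-5SL}$. By subadditivity of entropy, the entropy deficits of the entries sum to at most $5SL$ bits. By Pinsker's inequality, each biased entry has deficit at least $\vartheta^2$. Hence

$$\#\{\text{biased entries}\}\le5SL/\vartheta^2\le\vartheta m.\tag{3}$$

A *$j$-state* is a nonempty product $R\times R'$ of sets of tables on which the first $j-1$ pairs of messages are constant, and the entries $X_{i,\mathbf v_i},Y_{i,\mathbf v_i}$ for $i<j$ are constant and valid. It determines $\mathbf v_j$. For $j\le L$, it is *good* if both sets have density at least $2^{-5S(j-1)}$ and the entry $(j,\mathbf v_j)$ is biased for neither. Define

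$$Z(R\times R')=m^{2(L-j+1)}\Pr_{R\times R'}\big[(i,\mathbf v_i)\text{ is valid for }j\le i\le L,\text{ and the guess is wrong}\big],$$

where the probability is uniform. The full product is a good $1$-state, and its $Z$ is the error probability under $\mu$.

Fix a good $j$-state. Partition $R$ into cells according to the entry $a=X_{j,\mathbf v_j}$ and Alice's $j$-th message. There are at most $2^{3k+S}\le2^{4S}$ cells. Let $p$ be the law of $a$ on $R$, and put $\pi(a)=\min(1,m^3p(a))$. Define cells, $p'$ and $\pi'$ for Bob in the same way.

Consider the following experiment.

- Draw $(a,a')$ uniformly from the $m^4$ pairs that agree in their first $2k$ signs.
- Independently keep $a$ with probability $\pi(a)$ and $a'$ with probability $\pi'(a')$.
- For each kept entry, draw a cell from its conditional law given that entry.

If both entries are kept, the two cells form a $(j+1)$-state, whose value we denote by $Z^+$. Otherwise put $Z^+=0$. Decomposing the probability in $Z$ over pairs of cells, and using $m^2p(a)p'(a')\ge m^{-4}\pi(a)\pi'(a')$, gives

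$$Z(R\times R')\ge\mathbb E Z^+.$$

For $j<L$, three events can spoil Alice's cell, and each has probability at most $\vartheta$.

- *The entry is discarded.* Since $a$ is uniform, this has probability equal to the distance of $p$ from uniform.
- *The cell has relative size below $2^{-5S}$ in $R$.* Each cell is drawn with probability at most its relative size. The total is thus at most $2^{-S}\le1/m\le\vartheta$.
- *The cell is not that small, but the entry $(j+1,\mathbf v_{j+1})$ is biased for it.* The pointer $\mathbf v_{j+1}$ is uniform and independent of Alice's draws, because the last $k$ signs of $a'$ are. So (3) applies.

The same holds for Bob. The next state is therefore good with probability at least $1-6\vartheta$.

For $j=L$, the guess is determined by Alice's cell, and $\mathbf v_{L+1}$ is uniform and independent of that cell. So $\mathbb EZ^+\ge1-2\vartheta-1/m\ge1-6\vartheta$. Backward induction shows that the error probability is at least $(1-6\vartheta)^L\ge0.85$. ∎

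## A.2 Proof of Lemma 2

**Step 1: Influence of a variable.** Fix any point of the box and put $A_{i'i}=\partial g_{i'}/\partial z_i$. The gates form an acyclic graph, and each gate reads only variables of its own layer. For a gated variable $z_i$, let $s(i')$ be the sum, over directed paths from $i$ to $i'$, of the products of the $|A|$ along the path. In particular, $s(i)=1$. We claim that

$$\sum_{i'}s(i')\le I,\qquad\text{where }1\le I=O(k^2).\tag{4}$$

For $i'\ne i$, the number $s(i')$ is at most $\|\nabla g_{i'}\|_1$ times the largest value of $s$ at an input of $i'$. A path has at most $12k$ gates. Along it, all rules have $\mathrm{Lip}\le1$, except for at most one with $\mathrm{Lip}=10$ and one with $\mathrm{Lip}=4$. By (G1), $s(i')\le40(1-4\tau)^{-12k}\le80$.

Next we count the $i'$ with $s(i')\ne0$. The gates of a routing child vanish identically where the signed parent variable that selects it is below $\tau$. At any point, this holds in a neighborhood for at least one of the two children. In each routing tree, paths with nonzero product therefore stay in the registers of one root-to-leaf path. These registers contain $k(k+1)$ variables. One leaf reaches $3k(k+1)$ readout variables, and the remaining parts of the layer have $O(k)$ variables. This proves (4).

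**Step 2: All gates are nearly satisfied.** Now fix an $\eta$-KKT point. For each gated variable put $p_i=W_i(z_i-g_i)$, where $W_i\in\{W,W'\}$ is its weight. Let $f_i$ be minus the derivative in $z_i$ of the non-penalty part of (2). Then $f_i=0$, except that

$$f_i=\sigma'(e_j)\sum_{l=1}^k(1+c_{j,2k+l}u_{j+1,l})\ge0\ \text{ for }z_i=e_j,\qquad f_i=\sigma(e_j)u_{j+1,l}\ \text{ for }z_i=c_{j,2k+l}.$$

In particular, $|f_i|=O(k)$.

Since $|g_i|\le1$ on the box, $p_i$ and the normal component $\nu_i$ cannot have opposite signs. Hence $p_i=\alpha_i(p_i+\nu_i)$ for some $\alpha_i\in[0,1]$, and the KKT condition gives

$$p_i=\alpha_i\Big(f_i+\varepsilon_i+\sum_{i'}A_{i'i}p_{i'}\Big),\qquad|\varepsilon_i|\le\eta.\tag{5}$$

Expanding (5) along paths and using (4), we get $|p_i|\le I(\max|f|+\eta)=O(k^3)$, where the maximum is over the layer of $z_i$. Choose $\eta=1/(1400I)$, and choose $W=O(k^4)$ so large that

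$$|z_i-g_i|\le\tau/3\quad\text{for every gated variable.}\tag{6}$$

**Step 3: Forward evaluation.** By (G2) and (6), each step of the validation chain has error at most $4\tau$. Thus

$$\Big|e_j-\min\big(c_{j,1},\dots,c_{j,2k},|u_{j,1}|,\dots,|u_{j,k}|\big)\Big|\le12k\tau=0.12.\tag{7}$$

We also have the following fact.

**(E)** Suppose that all $|u_{j,i}|\ge1/4$, and put $\mathbf v=\operatorname{sign}\mathbf u_j$. Then Alice's root gates are locally constant with values $v_i$. Every gated variable of parts (a)–(d) is within $\tau$ of its exact value for the address $\mathbf v$. In particular, $\|\mathbf c_j-X_{j,\mathbf v}Y_{j,\mathbf v}\|_\infty\le\tau$ when $j\le L$.

The first assertion holds because $1/4-3\tau>1/10$. The rest follows by induction along the gates. By (G3) and (6), a smoothed gate whose inputs have error at most $\tau$ yields a variable with error at most $\tau/3$. Every link starts at such a variable and adds at most $2\tau/3$.

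**Step 4: Induction over layers.** Put $\boldsymbol\beta_1=\mathbf v_1$ and $\beta_{j+1,i}=\sigma(e_j)c_{j,2k+i}$. The KKT condition for an address variable reads

$$u_{j,i}=\operatorname{clip}\big(\beta_{j,i}+A^{\rm root}p^{\rm root}+A^{\rm chain}p^{\rm chain}+\varepsilon\big),\qquad|\varepsilon|\le\eta.\tag{8}$$

The two products belong to the two gates that read $u_{j,i}$, and $|A^{\rm root}|\le11$, $|A^{\rm chain}|\le2$. The chain term is absent for $j=L+1$.

Assume that $\|\boldsymbol\beta_j-\mathbf v_j\|_\infty\le\tau$, which holds for $j=1$.

Suppose first that $j=L+1$, or that $j\le L$ and $e_j\le1/2$. Then $f$ vanishes on layer $j$, so $|p|\le I\eta$ throughout that layer. By (8),

$$v_{j,i}u_{j,i}\ge1-\tau-14I\eta\ge0.98\quad\text{for all }i.\tag{9}$$

For $j=L+1$, fact (E) now proves the lemma. For $j\le L$, fact (E), the validity of $(j,\mathbf v_j)$ and (7) give $e_j\ge0.86$, a contradiction.

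Hence $e_j>1/2$ when $j\le L$. By (7), all $|u_{j,i}|$ and all of $c_{j,1},\dots,c_{j,2k}$ exceed $1/4$. By (E), the pair $(j,\operatorname{sign}\mathbf u_j)$ is valid. Since the tables are clean, $\operatorname{sign}\mathbf u_j=\mathbf v_j$.

In (8) we now have $A^{\rm root}=0$ and $v_{j,i}A^{\rm chain}\ge0$. A chain variable is read by no gate other than the next chain gate, which is nondecreasing in it. Also $f\ge0$ on the chain. So (4) and (5) give $p^{\rm chain}\ge-I\eta$, and (9) holds again. Then $e_j\ge0.86$ and $\sigma(e_j)=1$. Finally, (E) gives $\|\boldsymbol\beta_{j+1}-\mathbf v_{j+1}\|_\infty\le\tau$, which completes the induction. ∎

## A.3 Proof of Lemma 3

Apart from the link penalties, $\Phi$ is a sum of terms $\phi$, each involving at most three variables from one side. Each variable occurs in $O(k)$ terms. The variable sets do not depend on the tables, and each term depends only on the table of its side. By (G1), the $C^5$ norm of each term is $\operatorname{poly}(k)$ on the cube where all coordinates lie in $[-2,2]$.

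Multiply $\phi$ by a fixed cutoff that equals $1$ near the unit box and is supported inside that cube. Extend the product $2\pi$-periodically. Its Fourier series has the form

$$\text{const}+\sum_{\mathbf n\ne\mathbf 0}a_{\mathbf n}\cos(\langle\mathbf n,\mathbf z\rangle+\varphi_{\mathbf n}),\qquad|a_{\mathbf n}|\le\operatorname{poly}(k)\,\|\mathbf n\|_1^{-5}.$$

The dimension is at most three, so truncation at $\|\mathbf n\|_1\le\Omega$ changes the gradient by at most $\operatorname{poly}(k)/\Omega$. Choose $\Omega=\operatorname{poly}(k)$ so that truncating all terms changes each partial derivative of $\Phi$ by at most $\eta/3$ on the box.

For each term and each $\mathbf n$ with $0<\|\mathbf n\|_1\le\Omega$, put $\mathbf q=\mathbf n/(2\Omega)$ and $\psi(t)=a_{\mathbf n}\cos(2\Omega t+\varphi_{\mathbf n})$. Add a variable $t\in[-1,1]$ on the same side, and replace the summand $\psi(\langle\mathbf q,\mathbf z\rangle)$ by

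$$\psi(t)+\tfrac G2(t-\langle\mathbf q,\mathbf z\rangle)^2.\tag{10}$$

Let $R=\operatorname{poly}(k)$ bound all $|\psi'|+1$ and $|\psi''|$, and take $G>2R$. Consider an $\eta_0$-KKT point of the new function, with $\eta_0\le1$. Since $|\langle\mathbf q,\mathbf z\rangle|\le1/2$, the condition for $t$ excludes $|t|=1$. Therefore

$$|\psi'(t)+G(t-\langle\mathbf q,\mathbf z\rangle)|\le\eta_0,\qquad|t-\langle\mathbf q,\mathbf z\rangle|\le R/G.$$

So the $\mathbf z$-gradient of (10) differs from $\psi'(\langle\mathbf q,\mathbf z\rangle)\mathbf q$ by at most $\eta_0+R^2/G$ in each coordinate. Each variable occurs in $\operatorname{poly}(k)$ summands. Suitable $G,1/\eta_0=\operatorname{poly}(k)$ thus make the old variables an $\eta$-KKT point of $\Phi$. None of these choices involves $W'$.

Expanding the squares in (10) leaves univariate functions and products of pairs. Let $E$ contain all pairs that occur together in some summand, even with coefficient zero. The degrees, the coefficients, and the first two derivatives of the univariate functions have a common bound $\operatorname{poly}(k)$, uniformly in the tables. Let $W'$ be the larger of this bound and $W$. Dividing the whole function by $W'$ gives $\Psi$, with $\eta_1=\eta_0/W'$. ∎

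## A.4 Proof of Lemma 4

**Preliminaries.** Let $\mathbf w,\mathbf w'$ be subgradients of the norm at points $\mathbf p,\mathbf p'$ that are not both zero. The Dunkl–Williams inequality [15] states that

$$\|\mathbf w-\mathbf w'\|\le\frac{2\|\mathbf p-\mathbf p'\|}{\|\mathbf p\|+\|\mathbf p'\|}.\tag{11}$$

If one point is zero, the right side equals $2$ and the inequality is trivial.

Consider a measurement with nominal difference $\mathbf p\ne\mathbf 0$ and range $\gamma\|\mathbf p\|$, where $0\le\gamma\le3/2$. Let $\mathbf f(\mathbf s)$ be any unit-weight force at $\mathbf p+\mathbf s$, and let $\mathbf s^\perp$ be the component of $\mathbf s$ orthogonal to $\mathbf p$. Then

$$\mathbf f(\mathbf 0)=(1-\gamma)\mathbf p,\qquad\|\mathbf f(\mathbf s)-\mathbf f(\mathbf 0)\|\le4\|\mathbf s\|,\tag{12}$$

$$\mathbf f(\mathbf s)=\mathbf f(\mathbf 0)+\mathbf s-\gamma\mathbf s^\perp+O(\|\mathbf s\|^2/\|\mathbf p\|).\tag{13}$$

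The bound (12) follows from (11). The expansion (13) is Taylor's formula for $\|\mathbf s\|\le\|\mathbf p\|/2$, and follows from (12) otherwise.

**Construction.** We treat $\omega=1$ and allow $\Lambda\ge2$. The case $\omega=2$ follows by halving $\Lambda$ and $U$.

Put $q(\xi)=\Lambda\operatorname{clip}\xi-U'(\operatorname{clip}\xi)$. On $[-1,1]$ its slope lies in $[\Lambda/2,3\Lambda/2]$. The number $\bar q=(q(1)+q(-1))/2$ satisfies $|\bar q|\le\Lambda/2$. Let $t_l=-1+2l/K$, so that $\sum_{l=1}^Kt_l=1$. Use the following anchors:

- for $l=1,\dots,K$, one at $(t_l,0)$ with range $d_l=(q(t_l)-q(t_{l-1}))/2\in(0,3\Lambda/(2K)]$;
- one at $(\bar q-1,0)$ with range $d_0=1/K$;
- $K^2$ pairs at $(0,\pm H)$ with range $\gamma H$, where $\gamma=1+(K+1-\Lambda)/(2K^2)\in[1,3/2]$.

The first $K+1$ anchors exert the total force

$$(K+1)\boldsymbol\delta-(\bar q,0)-\sum_{l=0}^Kd_l\mathbf w_l,\qquad\text{where }|\bar q|+\sum_{l=0}^Kd_l\le3\Lambda.\tag{14}$$

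**Part 1.** A pair exerts $2\boldsymbol\delta-\gamma H(\mathbf w_++\mathbf w_-)$. Applying (11) to the points $(0,H)\pm\boldsymbol\delta$ gives $\|\mathbf w_++\mathbf w_-\|\le2\|\boldsymbol\delta\|/H$. The pair thus contributes at least $2(1-\gamma)\|\boldsymbol\delta\|^2$ to $\langle\mathbf g,\boldsymbol\delta\rangle$. Since $K+1+2K^2(1-\gamma)=\Lambda$, part 1 follows from (14).

**Part 2.** For $\|\boldsymbol\delta\|\le7$, equation (13) shows that a pair exerts $(2(1-\gamma)\xi,\,2\zeta)+O(1/H)$. Together with (14), this gives $\|\mathbf g\|=O(K^2)$.

**Part 3.** The same formulas give $g_2=(2K^2+K+1)\zeta+O(\Lambda)$, so $|\zeta|=O(\Lambda/K^2)$.

For all but at most one $l\ge1$ we have $|\xi-t_l|\ge1/K$. For these $l$, the first coordinate of $\mathbf w_l$ is $\operatorname{sign}(\xi-t_l)+O(K|\zeta|)$. Telescoping gives

$$\sum_{l=1}^Kd_l\operatorname{sign}(\xi-t_l)=q(\xi)-\bar q+O(\Lambda/K).$$

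The first coordinate of (14) is therefore $(K+1)\xi-q(\xi)+O(\Lambda^2/K)$. Adding the pairs yields $g_1=\Lambda\xi-q(\xi)+O(\Lambda^2/K+K^2/H)$, as claimed. ∎

## A.5 Proof of Lemma 5

**Parts 1 and 2.** Part 1 follows from Lemma 3(2) and the construction. For part 2, there are at most $Lm\operatorname{poly}(k)$ nodes in step 1, each with $\operatorname{poly}(k)$ measurements. Each anchor has at most four measurements. Each non-anchor sensor is adjacent to an anchor, and the two trees have depth $O(k)$ because $L\le m$. The bound on lengths follows from $H,1/\epsilon_0\le\operatorname{poly}(k)$ and from the confinement of $\mathbf x^0$, which we prove next.

**Confinement.** Write the position of node $i$ as $\mathbf o_i+\boldsymbol\delta_i$, with $\boldsymbol\delta_i=(\xi_i,\zeta_i)$. Consider a $1$-critical point of $F$, and let $R=\max_i\|\boldsymbol\delta_i\|$.

Outside its cluster, a node has at most $2P+2$ measurements. Their nominal forces sum to zero, because each coupling cancels with its mirror anchor and the link ranges are exact. By (12), their total force has norm at most

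$$(2P+2)\cdot2\cdot4\cdot2R\le\Lambda R/2 .$$

At a node with $\|\boldsymbol\delta_i\|=R$, take the inner product with $\boldsymbol\delta_i$ and use Lemma 4(1). This gives $R\ge\Lambda R^2/2-3\Lambda R$, and hence $R\le7$.

The same argument applies to $F_c$, where the targets and their measurements are absent. In particular, all displacements are at most $7$ at $\boldsymbol\theta^0$ and at a global minimizer $\boldsymbol\theta^*$ of $F$.

**Part 3.** Since $\mathbf x^0$ minimizes $F_c$,

$$F(\boldsymbol\theta^0)-F(\boldsymbol\theta^*)\le F_t(\boldsymbol\theta^0)-F_t(\boldsymbol\theta^*).$$

The function $F_t$ depends on $3M$ unknown nodes. On the convex set where all displacements are at most $7$, each block of each of its subgradients is $O(K^2)$, by (12) and Lemma 4(2). The difference is therefore $O(K^2M)\le L\operatorname{poly}(k)\,\epsilon_0$.

**Part 4.** Take an $\epsilon_0$-critical point and put $z_i=\operatorname{clip}\xi_i$. By confinement, the cluster force at each node has norm at most $1+7\Lambda/2\le5\Lambda$, so Lemma 4(3) applies.

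The couplings and mirror measurements are nominally vertical, the link measurements are nominally horizontal, and all have nominal length at least $H$. By (13), the horizontal force balance at node $i$ is

$$\Lambda(\xi_i-z_i)+\tilde U_i'(z_i)+\sum_{\{i,i'\}\in E}J_{ii'}(\xi_{i'}-2\xi_i)+\sum_{i'\sim i}(\xi_i-\xi_{i'})=O(1/\Lambda),\tag{15}$$

where $i'\sim i$ denotes adjacency within a link. All terms on the left other than the first are $O(P)$, so $|\xi_i-z_i|=O(P/\Lambda)$ for every $i$. Replace $\xi$ by $z$ in the two sums of (15), and use the definition of $\tilde U_i$. We obtain

$$\frac{\partial\Psi}{\partial z_i}(\mathbf z)+\Lambda(\xi_i-z_i)=O(P^2/\Lambda).$$

The vector $\Lambda(\boldsymbol\xi-\mathbf z)$ lies in the normal cone of the box at $\mathbf z$. By the choice of $\Lambda$, the point $\mathbf z$ is an $\eta_1$-KKT point of $\Psi$. Lemmas 3 and 2 now give part 4, because the targets have nominal first coordinate zero. ∎

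## A.6 Proof of Theorem 1

**Parameters.** Let $k$ be the least integer with $m=2^k\ge10^6Q^4DB$. Since $\lambda\ge3$, we have $20\le k\le11\lambda$. Put

$$L=\lfloor Q/k^{C_0}\rfloor,\qquad D'=\lceil D/2\rceil,\qquad S=D'B.$$

For $C_1$ large, the hypotheses give $4\le L\le m$, $D'+C_0k\le D$ and $S\ge k$. Also $m\ge10^6L^4S$.

Take the networks of Lemma 5 for all $(X,Y)$, and multiply all lengths by $\sqrt{\epsilon/\epsilon_0}$. Costs and squared subgradient norms are both multiplied by $\epsilon/\epsilon_0$. The gap becomes at most $Lk^{C_0}\epsilon\le\Delta$. Moreover, $M\le5Lk\le Q$ and $Lmk^{C_0}\le2\cdot10^6DBQ^5$. This proves the first two assertions.

**Simulation.** Suppose that an algorithm uses at most $(L-2)D'$ rounds. Divide the rounds into phases of length $D'$. We maintain the invariant that, at the start of a phase, each player knows the states of the sensors on their own side and of the inner path vertices. This holds initially by Lemma 5(1).

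Without communication, Alice can compute the state after $t$ rounds of the path vertex at distance $i$ from her root, as long as $i+t\le D'-1$. She can likewise compute the states on her own side for $t\le D'-1$. She therefore knows all $D'$ messages that her root sends into the path during the phase. The same holds for Bob.

The players swap these messages in one exchange of $S$ bits. Both can then simulate the inner path vertices, and hence their own sides, to the end of the phase. This restores the invariant.

After $L-2$ exchanges, every output is known to at least one player. In one more exchange, Bob sends the signs of the first coordinates of the last-layer target estimates that are output on his side. These are at most $k\le S$ bits.

**Contradiction.** Suppose that the tables are clean and that the algorithm succeeds, even in the weaker sense of the theorem. Before rescaling, each target estimate is within $\sqrt{\epsilon_0}\le1/2$ of its position at an $\epsilon_0$-critical point. By Lemma 5(4), the $k$ signs form $\mathbf v_{L+1}$.

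By (1), Alice is correct with probability at least $\frac12(1-L/m)>0.15$ under $\mu$. Some fixed value of the shared randomness does at least as well, which contradicts Lemma 1. The algorithm thus needs more than

$$(L-2)D'\ge\frac{DQ}{8k^{C_0}}\ge\frac{DQ}{\lambda^{C_1}}$$

rounds. ∎

## A.7 Proof of Theorem 2

**JCNL.** Linearizing the concave part of $F$ gives, for every $\mathbf g\in\partial F(\boldsymbol\theta)$,

$$F(\boldsymbol\theta+\mathbf s)\le F(\boldsymbol\theta)+\langle\mathbf g,\mathbf s\rangle+2\kappa\|\mathbf s\|^2.\tag{16}$$

At $\boldsymbol\theta^t$, let $\mathbf g^t$ be the subgradient that uses $\mathbf w=\mathbf 0$ at coincident points. Round each force to the grid of mesh $\varrho=\sqrt\epsilon/(8\kappa(N+M))$, and let $\tilde{\mathbf g}^t$ be the resulting sum. Then $\|\tilde{\mathbf g}^t-\mathbf g^t\|\le\sqrt\epsilon/4$.

Set $\boldsymbol\theta^{t+1}=\boldsymbol\theta^t-\tilde{\mathbf g}^t/(4\kappa)$. By (16),

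$$F(\boldsymbol\theta^{t+1})\le F(\boldsymbol\theta^t)-\frac{\|\mathbf g^t\|^2-\epsilon/16}{8\kappa}.$$

Among the first $n=\lceil43\kappa Q\rceil$ iterates, one therefore has $\|\mathbf g^t\|^2\le8\kappa\Delta/n+\epsilon/16\le\epsilon/4$. The iterate that minimizes $\|\tilde{\mathbf g}^t\|$ then has $\|\mathbf g^t\|\le\sqrt\epsilon$.

To implement a step, assign each target to one of its observers, called its leader. Fix a shortest-path tree of depth at most $h$ from the leader to the other observers. The forces on the target are summed up this tree, and its displacement from the initial position is sent back down. One further round informs the neighbors of each sensor of its displacement. A step thus takes at most $2h+1$ rounds, with at most $M+1$ vectors in any message.

The $n$ numbers $\|\tilde{\mathbf g}^t\|^2$ are summed along a breadth-first spanning tree in a pipeline, and the best index is broadcast. This takes $O(D+n)$ rounds.

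Throughout, $F(\boldsymbol\theta^t)\le F(\boldsymbol\theta^0)+\Delta\le2^{O(b)}\epsilon$, and each chosen force has norm at most $2\sqrt{F(\boldsymbol\theta^t)}$. Every transmitted quantity is therefore an $O(b)$-bit integer multiple of $\varrho/(4\kappa)$ or of $\varrho^2$. So the messages fit, and the total is $O(D+\kappa(h+1)Q)$ rounds.

**SCNL.** Apply the same method to $F_c$. There are no targets, so this takes $O(D+\kappa Q)$ rounds and yields $\mathbf x$.

Each observer then rounds its position and range to mesh $2^{-Cb}\sqrt\epsilon$, for a large absolute constant $C$, and sends this record to the leader. A target has at most $\kappa$ records, and each link can forward one record per target in each round. All records arrive within $h+\kappa$ rounds. Each leader minimizes the rounded cost of its target exactly.

A minimizer of a single-target cost is an average of points $\mathbf x_i+r_{i,l}\mathbf w_i$ with $\|\mathbf w_i\|\le1$. The minimizers of both the exact and the rounded cost thus have norm at most $2^{O(b)}\sqrt\epsilon$. For $C$ large, the two costs differ by at most $\epsilon/(4\kappa M)$ on that ball. Hence

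$$F(\mathbf x,\mathbf y)-\min F(\mathbf x,\cdot)\le\epsilon/(2\kappa).$$

For $F(\mathbf x,\cdot)$, inequality (16) holds with $\kappa/2$ in place of $2\kappa$. Taking $\mathbf s=-\mathbf g/\kappa$ shows that every subgradient at $\mathbf y$ satisfies $\|\mathbf g\|^2\le\epsilon$. Since $h\le D$ and $Q\ge1$, the total is $O(D+\kappa Q)$ rounds. ∎
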